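# Sharp Prevalence Bounds under Latent Response Classes, and the Number of Classes That Missing Types Can Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel surveys of HIV often fail to test a third of their participants, so worst-case bounds on the prevalence are wide. Jiang and Ding narrowed them by assuming that some recorded types of missingness are missing at random. We allow every type to be missing not at random. We assume that infection is irreversible and that, given the current status and missing type, the table of past by future records has rank at most $d$, as happens when $d$ latent classes link the past to the future. An unrestricted group of never-tested units is also allowed. Under a rank condition on the observed data, we identify the size $\nu$ of that group and obtain the sharp bounds by linear programming. Their width exceeds $\nu$ by at most a computable multiple of the probability of an observed seroconversion. We then determine how large $d$ can be. For generic hidden Markov response with $K$ missing types and no deaths, the width at the middle of $2\ell+1$ time points vanishes with the incidence if and only if $d\le (K+1)^\ell-K^\ell$. When status and missing type are themselves jointly Markov, with no deaths and under the rank condition, we also find the joint identified set of all interior prevalences. Finally, we give a confidence interval that is valid in finite samples without the rank condition.

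## 1. An introduction to missing types and latent response classes

People who miss an HIV test may differ from those who take it, and prevalence is then only partially identified (Manski, 2003). A panel helps, because a positive test settles all later statuses and a negative test settles all earlier ones. Arpino, De Cao and Peracchi (2014) derived the resulting bounds for a survey in rural Malawi, where between 29% and 42% of the results were missing. Their bounds remained wide.

Jiang and Ding (2018) noticed that the survey also records why a result is missing. By treating reasons such as relocation as missing at random, they obtained much narrower bounds. They left two difficulties open. It is often unclear which reasons are unrelated to the outcome, and it was unclear how to extract information from the transitions between missing types.

We show that the transitions can do the work of the missing at random assumption. Units with an earlier positive test reveal how infected nonrespondents behave later. Units with a later negative test reveal how uninfected nonrespondents behaved earlier. We assume that, outside a never-tested group, the dependence between past and future has rank at most $d$ given the current status and missing type. This leads to three main results.

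1. If the tested units display the full rank $d$, which can be checked, the sharp bounds solve linear programs. The never-tested group has an identified size. The rest of the width is at most a multiple of the probability of an observed seroconversion (Theorem 1).
2. At the middle of $2\ell+1$ time points, with $K$ missing types and no deaths, generic hidden Markov response permits identification up to the incidence exactly when $d\le (K+1)^\ell-K^\ell$ (Theorem 2). This measures the value of recording missing types. With seven time points, a binary indicator supports 7 classes, and six missing types support 127.
3. If status and missing type form a Markov chain with no deaths and the rank condition holds, the interior prevalence curve has a lowest and a highest compatible version. Both have closed forms (Theorem 3).

Existing approaches restrict how missingness depends on the outcome. Selection models for HIV surveys use instruments (McGovern et al., 2015). Other corrections use the refusal rates of previously tested people (Reniers and Eaton, 2009; Floyd et al., 2013). Graphical models obtain identification by removing arrows (Ma, Geng and Hu, 2003; Wang, Liu and Luo, 2026). Rubinstein et al. (2024) narrow their bounds by limiting the share or the strength of informative missingness. Hu and Shum (2012) identify hidden Markov dynamics under restrictions on feedback. The chains considered here place no such restrictions on the transitions.

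Several of our tools come from elsewhere. Ranks of past-by-future tables go back to Gilbert (1959), and generic rank arguments for hidden Markov models appear in Allman, Matias and Rhodes (2009) and Huang et al. (2016). Recovering a low-rank matrix from some of its rows and columns is structured matrix completion (Cai, Cai and Zhang, 2016), whose rank-one case is the Lincoln–Petersen formula (Seber, 1982). Our weights resemble proximal bridge functions (Miao, Geng and Tchetgen Tchetgen, 2018), with past and future as proxies (Deaner, 2018). The never-tested group follows the mover–stayer idea of Blumen, Kogan and McCarthy (1955). The contributions here are the sharp sets when status changes at unobserved times, the bound on their width, and the exact threshold.

## 2. Latent response classes at a single time point

### 2.1. Worst-case bounds from past and future records

At time points $j=1,\dots,T$, let $Y_j\in\{0,1\}$ be the infection status. Let $R_j=1$ if the unit is tested. Otherwise $R_j$ takes a value in a set $\mathcal K$ of $K\ge1$ missing types. The record $Z_j$ is $+$ or $-$ if the unit is tested, and is the missing type otherwise.

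**Assumption 1.** $Y_j$ is nondecreasing in $j$ while the unit is alive.

Fix $t$ with $1<t<T$. In this section all probabilities are conditional on being alive at $t$, and later records may show death. The parameter of interest is $\pi_t=\mathrm{pr}(Y_t=1)$. Its *identified set* consists of its values under all full-data distributions that satisfy the assumptions and reproduce the distribution of $(Z_1,\dots,Z_T)$.

Let $H=(Z_1,\dots,Z_{t-1})$ be the past and $F=(Z_{t+1},\dots,Z_T)$ the future. We label each past and each future by its test result nearest to $t$, and use the label $\circ$ if it contains no test. For $r\in\mathcal K$, define the matrix
$$M_r(h,f)=\mathrm{pr}(H=h,\,R_t=r,\,F=f).$$
Write $M_r^{ab}$ for the block with row label $a$ and column label $b$, where a dot stands for all labels. Assumption 1 gives $M_r^{+-}=0$. We write $\langle X\rangle$ for the sum of the entries of $X$. Inequalities between matrices are entrywise.

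The bounds of Arpino, De Cao and Peracchi (2014) are
$$\mathrm{pr}(Z_t=+)+\sum_r\langle M_r^{+\cdot}\rangle\le\pi_t\le1-\mathrm{pr}(Z_t=-)-\sum_r\langle M_r^{\cdot-}\rangle. \tag{2.1}$$
Their width is the total mass of the blocks $\circ\circ$, $-\circ$, $\circ+$ and $-+$. The last block has mass
$$\sigma=\sum_r\langle M_r^{-+}\rangle .$$
This is the probability of being missing at $t$ between a negative and a positive test. It is at most the cumulative incidence over the study. The other three blocks can be large even when nobody changes status.

### 2.2. Using latent classes to sharpen the bounds

**Assumption 2.** There is a latent $G\in\{0,1\}$ such that units with $G=0$ are never tested and, for all $r\in\mathcal K$ and $y\in\{0,1\}$, the matrix
$$P_{ry}(h,f)=\mathrm{pr}(H=h,\,R_t=r,\,F=f,\,Y_t=y,\,G=1)$$
has rank at most $d$.

Assumption 2 holds if, among units with $G=1$, there is a latent class $U_t\in\{1,\dots,d\}$ such that $H$ and $F$ are independent given $(Y_t,R_t,U_t)$. For $d\le2$ the two formulations are equivalent, because a nonnegative matrix of rank at most two has nonnegative rank equal to its rank (Cohen and Rothblum, 1993). The joint distribution of $(Y_t,R_t)$ is unrestricted. So are the statuses and missing types of units with $G=0$.

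The next condition involves only the observed distribution. It says that every class is visible among the tested units.

**Condition 1.** For every $r\in\mathcal K$, the blocks $M_r^{++}$ and $M_r^{--}$ have rank $d$.

We now fix $r$ and drop it from the notation. Let $\dagger$ denote the Moore–Penrose inverse. Define square matrices $\Pi_0$ and $\Pi_1$ by their action on any table $X$:
$$\Pi_0X=M^{\cdot-}(M^{--})^\dagger X^{-\cdot},\qquad X\Pi_1=X^{\cdot+}(M^{++})^\dagger M^{+\cdot}.$$
Put
$$E=(I-\Pi_0)M(I-\Pi_1).$$
Let the columns of $W$ be a basis of the column space of $M^{\cdot-}$, and let the rows of $V$ be a basis of the row space of $M^{+\cdot}$. Define
$$\mathcal P=\big\{P=(I-\Pi_0)M\Pi_1+WCV:\ C\in\mathbb R^{d\times d},\ 0\le P\le M-E\big\},$$
$$l=\min_{P\in\mathcal P}\langle P\rangle,\qquad u=\max_{P\in\mathcal P}\langle P\rangle .$$
These are linear programs in $d^2$ variables.

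We also need the weights $g_0=\Pi_0^\top\mathbf 1$ and $g_1=\Pi_1\mathbf 1$. The weight $g_0(h)$ vanishes unless $h$ has label $-$, and $g_1(f)$ vanishes unless $f$ has label $+$. As functions of $(h,f)$, let
$$\Lambda_1=(1-g_0)g_1+\min(g_0g_1,0),\qquad \Lambda_0=g_0(1-g_1)+\min(g_0g_1,0). \tag{2.2}$$
Restoring the index $r$, put $\nu=\sum_r\langle E_r\rangle$ and $\kappa=\max_{r,h,f}|g_{r0}(h)g_{r1}(f)|$.

**Theorem 1.** *Under Assumptions 1 and 2 and Condition 1, the following hold.*

*(a) $\mathrm{pr}(G=0)$ is identified and equals $\nu$.*

*(b) The identified set of $\pi_t$ is $[\mathrm{LB}_t,\mathrm{UB}_t]$, where*
$$\mathrm{LB}_t=\mathrm{pr}(Z_t=+)+\sum_rl_r,\qquad \mathrm{UB}_t=\mathrm{pr}(Z_t=+)+\sum_ru_r+\nu .$$

*(c) The bounds satisfy*
$$\mathrm{LB}_t\ge\mathrm{pr}(Z_t=+)+\sum_{r,h,f}M_r(h,f)\Lambda_{r1}(h,f),$$
$$\mathrm{UB}_t\le1-\mathrm{pr}(Z_t=-)-\sum_{r,h,f}M_r(h,f)\Lambda_{r0}(h,f),$$
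*and*
$$\nu\le\mathrm{UB}_t-\mathrm{LB}_t\le\nu+\kappa\sigma. \tag{2.3}$$

Theorem 1 separates two kinds of untested units. Some belong to the $d$ classes and happened to miss every test, and the data are informative about their statuses. The others form the group $G=0$, about which only the size is learned. If $\nu=0$ and $\sigma=0$, prevalence is point identified however large the nonresponse rate is. The constant $\kappa$ is a function of the observed distribution. It can be large when the classes are hard to distinguish or when nonrespondents are rarely tested at other times.

With one class the linear programs have closed forms. Let $v_r$ be the distribution of $F$ given $R_t=r$ and an earlier positive test. Let $w_r$ be the distribution of $H$ given $R_t=r$ and a later negative test. Write $\bar M_r=M_r-E_r$.

**Corollary 1.** *Under the conditions of Theorem 1 with $d=1$,*
$$u_r=\min_f\frac{\sum_h\bar M_r(h,f)}{v_r(f)},\qquad l_r=\langle\bar M_r\rangle-\min_h\frac{\sum_f\bar M_r(h,f)}{w_r(h)},$$
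$$u_r-l_r=\min_{h,f}\frac{\bar M_r(h,f)}{w_r(h)v_r(f)},$$
*where each minimum is over the terms with a positive denominator.*

With three time points, the term $f=+$ in $u_r$ is the Lincoln–Petersen formula, with positive tests as captures. The lower bound applies the same formula to negative tests. Extreme ratios of this kind are familiar from static mixture models (Hall and Zhou, 2003; Henry, Kitamura and Salanié, 2014).

**Example 1.** The following numbers are artificial. Let $T=3$ with no deaths. The status paths $111$, $011$, $001$ and $000$ have probabilities $0.07$, $0.01$, $0.01$ and $0.91$, so $\pi_2=0.08$. Given the statuses, responses are independent over time and depend only on the current status. An uninfected unit is tested, absent or refusing with probabilities $(0.70,0.25,0.05)$. We consider two choices of these probabilities for infected units.

| Bounds on $\pi_2$ | $(0.55,0.25,0.20)$ | $(0.40,0.50,0.10)$ |
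|---|---|---|
| Worst case (2.1) | $[0.0613,0.1649]$ | $[0.0488,0.1649]$ |
| Jiang and Ding, absence treated as missing at random | $[0.0689,0.0989]$ | $[0.0519,0.0742]$ |
| Corollary 1 | $[0.0755,0.0830]$ | $[0.0740,0.0830]$ |

More than 30% of the results are missing in both cases, yet our bounds are less than one percentage point wide. Absence is missing at random only in the first case. In the second, the bounds that assume so are nonempty but exclude the truth.

### 2.3. Testable conditions for Assumptions 1 and 2

**Corollary 2.** *Consider an observed distribution that satisfies Condition 1 and in which no positive test precedes a negative one. It is compatible with Assumptions 1 and 2 if and only if, for every $r$:*

1. *$M_r^{+\cdot}$ and $M_r^{\cdot-}$ have rank $d$;*
2. *$E_r$ is nonnegative and vanishes outside the block $\circ\circ$;*
3. *$\mathcal P_r$ is nonempty.*

Under Condition 1, these are all the testable implications.

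## 3. The number of classes that missing types can support

Assumption 2 becomes weaker as $d$ grows. We now find the largest $d$ for which prevalence remains identified up to the incidence. In Sections 3 and 4 there are no deaths.

A *$d$-class chain* is a Markov chain $(Y_j,U_j,R_j)$ with $U_j\in\{1,\dots,d\}$ and $Y_j$ nondecreasing. Its initial distribution and its time-varying transition probabilities are otherwise arbitrary. Classes may change over time, a test result may alter later behavior, and the risk of infection may depend on the class and the missing type. Every such chain satisfies Assumptions 1 and 2 with $G\equiv1$.

The parameters form a product of simplices $\Theta$. Let $\Theta_0$ be the face on which no transition changes the status. "Almost every" refers to Lebesgue measure on $\Theta$ or on $\Theta_0$. Let $\Delta(\theta)$ be the diameter of the identified set of $\pi_t$ under Assumptions 1 and 2 when the data come from $\theta$.

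**Theorem 2.** *Let $T=2\ell+1$ and $t=\ell+1$ with $\ell\ge1$, and put*
$$d^*=(K+1)^\ell-K^\ell .$$
*Almost every $\theta_0\in\Theta_0$ has a neighborhood $\mathcal N$ in $\Theta$ with the following properties.*

*(a) If $d\le d^*$, every $\theta\in\mathcal N$ satisfies Condition 1, and $\Delta(\theta)\le\kappa_0\,\sigma(\theta)$ for a finite constant $\kappa_0$. In particular, $\pi_t$ is point identified at $\theta_0$. Condition 1 also holds for almost every $\theta\in\Theta$.*

*(b) If $d>d^*$, then $\inf_{\theta\in\mathcal N}\Delta(\theta)>0$. Moreover, $\Theta_0$ contains chains with the same observed distribution as $\theta_0$ whose prevalences fill a nondegenerate interval.*

Part (b) limits every method. Above the threshold, prevalence is not identified even for an analyst who knows that the data come from a $d$-class chain and that nobody changes status.

The number $d^*$ counts the response patterns of length $\ell$ that contain a test. It equals $1$, $2K+1$ and $3K^2+3K+1$ for three, five and seven time points. From five time points onward, each additional missing type raises the threshold, although no type is missing at random. The proof of (a) also applies at any interior $t$, with $\ell=\min(t-1,T-t)$.

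Below the threshold, the remaining width cannot be of smaller order than the incidence.

**Proposition 1.** *For $\theta\in\Theta$, let $\beta$ be the smallest transition probability from a state with $Y_t=0$ and $R_t\in\mathcal K$ to a state with $Y_{t+1}=1$. For each $\varepsilon\in[0,\beta]$, some $d$-class chain has the same observed distribution as $\theta$ and has prevalence $\pi_t+\varepsilon\,\mathrm{pr}(Y_t=0,R_t\in\mathcal K)$.*

To combine the two results, let $\theta_1$ be interior to $\Theta$ and put $\theta_\lambda=(1-\lambda)\theta_0+\lambda\theta_1$. Then $\sigma\le(T-1)\lambda$, and $\beta$ is a positive multiple of $\lambda$. For almost every $\theta_0$, as $\lambda\to0$,
$$\Delta(\theta_\lambda)\asymp\lambda\quad\text{if }d\le d^*,\qquad \Delta(\theta_\lambda)\asymp1\quad\text{if }d>d^*.$$

## 4. Joint bounds with Markov missing types

Jiang and Ding (2018, Section 6) suggested modeling the transitions of the missing types. We now solve the identification problem for the largest first-order model of that kind.

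**Assumption 3.** $(Y_j,R_j)$, $j=1,\dots,T$, is a Markov chain, with transition probabilities that may vary over time.

Let $p_j(z)=\mathrm{pr}(Z_j=z)$ and $p_j(z,z')=\mathrm{pr}(Z_j=z,Z_{j+1}=z')$. Define
$$D_j(z,z')=\mathrm{pr}(Z_{j+1}=z'\mid Z_j=z,\ Z_k=+\text{ for some }k\le j),$$
$$A_j(z,z')=\mathrm{pr}(Z_j=z\mid Z_{j+1}=z',\ Z_k=-\text{ for some }k>j),$$
with value zero if the conditioning event is null.

The unknowns are $x_j(r)=\mathrm{pr}(Y_j=1,R_j=r)$ for $1<j<T$ and $r\in\mathcal K$. We extend any candidate $x$ by the conventions
$$x_j(+)=p_j(+),\qquad x_j(-)=0,\qquad x_1(r)=0,\qquad x_T(r)=p_T(r), \tag{4.1}$$
and put
$$J_j(z,z';x)=p_j(z,z')-x_j(z)D_j(z,z')-\{p_{j+1}(z')-x_{j+1}(z')\}A_j(z,z').$$

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, and that Condition 1 holds with $d=1$ at every interior time point.*

*(a) The identified set of $x$ is the polytope*
$$\mathcal X=\{x:\ J_j(z,z';x)\ge0\text{ for all }1\le j<T\text{ and all }z,z'\}.$$

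*(b) $\mathcal X$ has a least and a greatest element. Their coordinates at each interior time point are the values $l_r$ and $u_r$ of Corollary 1, with $E_r=0$.*

The quantity $J_j$ is what remains of a cell after removing the units already infected and the units still uninfected. Part (a) says that the only constraint is that this count of new infections be nonnegative. Since $\pi_j=p_j(+)+\sum_rx_j(r)$, sharp bounds on any linear contrast of interior prevalences follow from a linear program in $(T-2)K$ variables.

By part (b), one chain attains all the upper bounds at once, and another attains all the lower bounds. So the full Markov assumption gives the same bounds on $\pi_t$ as conditional independence at time $t$ alone.

## 5. Confidence intervals without the rank condition

In a finite sample, Condition 1 may be in doubt. The following interval does not rely on it. Suppose that we observe $n$ independent and identically distributed units alive at $t$. Hats denote sample frequencies, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $s_d$ is the $d$th largest singular value, taken as zero if there is none. Put
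$$e=\{1+\sqrt{\log(1/\alpha)}\}/\sqrt n .$$

Fix a type $r$. If $s_d(\hat M^{++})\le e$ or $s_d(\hat M^{--})\le e$, set $m_{r0}=m_{r1}=0$. Otherwise, compute $\hat g_y$ and $\hat\Lambda_y$ from $\hat M$, keeping only the $d$ largest singular values in each Moore–Penrose inverse. With $\hat q_y=\mathbf 1-\hat g_y$, let
$$b_1=\frac{\|\hat M^{+\cdot}\hat q_1\|+e\|\hat q_1\|}{s_d(\hat M^{++})-e},\qquad b_0=\frac{\|\hat q_0^\top\hat M^{\cdot-}\|+e\|\hat q_0\|}{s_d(\hat M^{--})-e},$$
$$m_{ry}=\sum_{h,f}\hat M(h,f)\hat\Lambda_y(h,f)-e\|\hat\Lambda_y\|-b_y-b_{1-y}\|\hat g_y\|.$$
The interval is
$$\mathrm{CI}=\Big[\widehat{\mathrm{pr}}(Z_t=+)-e+\sum_rm_{r1},\ \ 1-\widehat{\mathrm{pr}}(Z_t=-)+e-\sum_rm_{r0}\Big].$$

**Theorem 4.** *Under Assumptions 1 and 2, $\mathrm{CI}$ covers $\pi_t$ with probability at least $1-\alpha$ for every $n$. For a fixed distribution that also satisfies Condition 1, its length is at most $\nu+\kappa\sigma+O_p(n^{-1/2})$.*

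The guarantee (2.3) therefore survives sampling error at the usual rate. The constants are conservative, and this interval needs a very large sample to be informative.

## 6. Discussion

Assumption 2 and the partial missing at random assumption of Jiang and Ding (2018) do not imply each other, so the two analyses can check one another. With the three time points of the Malawi study, Corollary 1 is the applicable result, and it concerns the year 2006. We have not reanalyzed those data.

Condition 1 has substantive content. It fails if $d$ is larger than the number of classes visible among the tested units. This can happen when testing changes behavior irreversibly, so that some class occurs only among people not yet tested. Theorem 2(a) treats such chains as exceptional, but they may matter for HIV. Theorem 4 keeps its coverage in that case, although the interval will be wide.

The exact threshold is proved for the middle time point and for transitions that vary freely over time. Additional structure, such as classes that never change, may raise it. For study design, the threshold gives a reason to record missing types in detail even when all of them are related to the outcome.

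## Supplementary material

### S1. Proofs of Theorem 1 and its corollaries

Call a decomposition $M_r=P_{r0}+P_{r1}+P_{r*}$ into nonnegative matrices *admissible* if

- $P_{r0}$ and $P_{r1}$ have rank at most $d$;
- $P_{r0}^{+\cdot}=0$ and $P_{r1}^{\cdot-}=0$;
- $P_{r*}$ vanishes outside the block $\circ\circ$.

**Lemma 1.** *Suppose that no positive test precedes a negative one. The identified set of $\pi_t$ under Assumptions 1 and 2 consists of the numbers*
$$\mathrm{pr}(Z_t=+)+\sum_r\{\langle P_{r1}\rangle+\eta\langle P_{r*}\rangle\},$$
*where the decompositions are admissible and $0\le\eta\le1$.*

*Proof.* A compatible full-data distribution gives admissible decompositions, with $P_{r*}$ the table of units with $G=0$. Its prevalence has the stated form, with $\eta$ the infected share of those units.

Conversely, draw a record from the observed distribution. If $R_t=1$, set $G=1$. If $R_t=r$ and $(H,F)=(h,f)$, draw $(G,Y_t)$ from $(1,1),(1,0),(0,1),(0,0)$ with probabilities proportional to the $(h,f)$ entries of $P_{r1}$, $P_{r0}$, $\eta P_{r*}$ and $(1-\eta)P_{r*}$.

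Among the test results and $Y_t$, no one precedes a zero, by the support conditions. Set every other status during life to one if one of these values equals one at an earlier time, and to zero otherwise. This distribution satisfies both assumptions and has the stated prevalence. ∎

**Lemma 2.** *Fix a type for which $M^{++}$ and $M^{--}$ have rank $d$. In every admissible decomposition, $P_1$ has the same row space as $M^{+\cdot}$, and $P_0$ has the same column space as $M^{\cdot-}$. Both spaces have dimension $d$. Moreover,*
$$P_1\Pi_1=P_1,\qquad \Pi_0P_0=P_0,\qquad P_*=E .$$

*Proof.* The support conditions give $M^{+\cdot}=P_1^{+\cdot}$. Hence
$$d=\operatorname{rank}M^{++}\le\operatorname{rank}M^{+\cdot}\le\operatorname{rank}P_1\le d .$$
So $P_1$ and $M^{+\cdot}$ have the same row space, and $M^{+\cdot}$ and $M^{++}$ have the same column space. The second fact gives
$$M^{+\cdot}\Pi_1=M^{++}(M^{++})^\dagger M^{+\cdot}=M^{+\cdot},$$
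and the first then gives $P_1\Pi_1=P_1$. The claims about $P_0$ follow by transposition from $M^{\cdot-}=P_0^{\cdot-}$.

Finally, $\Pi_0P_*=0$ and $P_*\Pi_1=0$, because $P_*^{-\cdot}=0$ and $P_*^{\cdot+}=0$. Therefore $(I-\Pi_0)M(I-\Pi_1)=P_*$. ∎

**Lemma 3.** *Under Condition 1 and conditions 1 and 2 of Corollary 2, the admissible decompositions are exactly those with $P_1\in\mathcal P$, $P_*=E$ and $P_0=M-E-P_1$.*

*Proof.* Take an admissible decomposition. By Lemma 2, $P_*=E$ and
$$(I-\Pi_0)M\Pi_1=P_1-\Pi_0P_1 .$$
The columns of $\Pi_0P_1$ lie in the column space of $W$, and its rows lie in the row space of $V$. Hence $\Pi_0P_1=WCV$ for some $C$. Since $0\le P_1\le M-E$, we have $P_1\in\mathcal P$.

Conversely, let $P_1=(I-\Pi_0)M\Pi_1+WCV$ belong to $\mathcal P$. Its rows lie in the row space of $M^{+\cdot}$. The matrix
$$P_0=M-E-P_1=\Pi_0M-WCV$$
has its columns in the column space of $M^{\cdot-}$. Both matrices are nonnegative and have rank at most $d$. Since $M^{+-}=0$, these inclusions also give $P_1^{\cdot-}=0$ and $P_0^{+\cdot}=0$. ∎

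*Proof of Corollary 2.* If the distribution is compatible, admissible decompositions exist. Lemma 2 gives conditions 1 and 2, and Lemma 3 then gives condition 3. The converse follows from Lemmas 3 and 1. ∎

*Proof of Theorem 1.* Part (a) follows from $P_{r*}=E_r$. Each $\mathcal P_r$ is nonempty, compact and convex, so Lemmas 1 and 3 give (b).

For (c), let $g_0$ be any vector supported on pasts with label $-$, and $g_1$ any vector supported on futures with label $+$. Put $q_y=\mathbf 1-g_y$. Since $g_0^\top P_*=0$ and $P_*g_1=0$, every admissible decomposition satisfies
$$\langle P_1\rangle=q_0^\top Mg_1+g_0^\top P_1g_1+\mathbf 1^\top P_1q_1-q_0^\top P_0g_1,$$
$$\langle P_0\rangle=g_0^\top Mq_1+g_0^\top P_0g_1+q_0^\top P_0\mathbf 1-g_0^\top P_1q_1 .$$
Put $\delta_1=\|P_1q_1\|_1$ and $\delta_0=\|P_0^\top q_0\|_1$. Using $0\le P_y\le M$ in the second terms gives
$$\langle P_y\rangle\ge\sum_{h,f}M(h,f)\Lambda_y(h,f)-\delta_y-\delta_{1-y}\|g_y\|, \tag{S1}$$
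with $\Lambda_y$ as in (2.2).

For the weights of Section 2.2, Lemma 2 gives $\delta_0=\delta_1=0$. The first two inequalities of (c) now follow from
$$\pi_t\ge\mathrm{pr}(Z_t=+)+\sum_r\langle P_{r1}\rangle,\qquad 1-\pi_t\ge\mathrm{pr}(Z_t=-)+\sum_r\langle P_{r0}\rangle. \tag{S2}$$
Next, $1-\Lambda_0-\Lambda_1=q_0q_1+|g_0g_1|$ and $q_0^\top Mq_1=\langle E\rangle$. The two outer bounds therefore differ by
$$\nu+\sum_{r,h,f}M_r(h,f)\,|g_{r0}(h)g_{r1}(f)|. \tag{S3}$$
The product $g_0g_1$ vanishes outside the block $-+$, so (S3) is at most $\nu+\kappa\sigma$. The lower inequality in (2.3) follows from (b). ∎

*Proof of Corollary 1.* By Lemma 2, the true tables are $P_1=av^\top$ and $P_0=wb^\top$ for nonnegative vectors $a$ and $b$. The members of $\mathcal P$ are the matrices $(a+cw)v^\top$ with $a+cw\ge0$ and $b-cv\ge0$. Hence
$$l=\langle a\rangle-\min_h\frac{a(h)}{w(h)},\qquad u=\langle a\rangle+\min_f\frac{b(f)}{v(f)}. \tag{S4}$$
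Substituting $\bar M=av^\top+wb^\top$ into the stated formulas gives these values and their difference. ∎

### S2. Proofs of Theorem 2 and Proposition 1

We use two standard facts. A polynomial that is not identically zero on a product of simplices is nonzero almost everywhere on it. A probability distribution on paths is Markov if it is a product of nonnegative factors, each involving at most two consecutive states.

A *pattern* is a sequence of values of $R$. For $s\in\{1\}\cup\mathcal K$, define
$$L^j_{ys}(\rho,k)=\mathrm{pr}\{(R_1,\dots,R_{j-1})=\rho,\ Y_j=y,\ U_j=k,\ R_j=s\},$$
$$N^j_{ys}(k,\rho)=\mathrm{pr}\{(R_{j+1},\dots,R_T)=\rho\mid Y_j=y,\ U_j=k,\ R_j=s\}.$$
Patterns may be empty. The conditional probabilities are computed from the transition matrices, so all entries are polynomials in $\theta$.

**Lemma 4.** *Let $\Phi$ be a fixed matrix with $m\le d$ linearly independent rows and with columns indexed by the relevant patterns. Then $\Phi L^j_{ys}$ has rank $m$ for almost every $\theta\in\Theta_0$. The same holds for $N^j_{ys}\Phi^\top$.*

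*Proof.* Choose patterns $\rho_1,\dots,\rho_m$ whose columns in $\Phi$ are linearly independent. Consider a chain with $Y\equiv y$ and a constant class that is uniform on $\{1,\dots,m\}$. Let class $k$ follow $\rho_k$ and then $s$, deterministically. The first $m$ columns of $\Phi L^j_{ys}$ are the chosen columns of $\Phi$ divided by $m$. The corresponding minor is therefore a nonzero polynomial on $\Theta_0$. For $N^j_{ys}$, let class $k$ follow $\rho_k$ after time $j$. ∎

*Proof of Theorem 2.* Fix $r\in\mathcal K$. The Markov property gives $M_r=L_0N_0+L_1N_1$, where
$$L_y(h,k)=\mathrm{pr}(H=h,Y_t=y,U_t=k,R_t=r),$$
$$N_y(k,f)=\mathrm{pr}(F=f\mid Y_t=y,U_t=k,R_t=r).$$
Call a past or future *$y$-pure* if all its test results equal $y$, and identify it with its pattern. On $\Theta_0$, the matrices $L_y$ and $N_y$ are $L^t_{yr}$ and $N^t_{yr}$ padded with zeros. By monotonicity, this remains true of $L_0$ and $N_1$ on all of $\Theta$. Of the $(K+1)^\ell$ patterns of length $\ell$, exactly $d^*$ contain a test.

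*Part (a).* For each $y$, choose $d$ pasts and $d$ futures that are $y$-pure and contain a test. By Lemma 4, the corresponding $d\times d$ submatrices of $L_y$ and $N_y$ are nonsingular almost everywhere on $\Theta_0$. Their product is a submatrix of $M_r^{++}$ if $y=1$, and of $M_r^{--}$ if $y=0$.

Its determinant is thus a nonzero polynomial on $\Theta_0$, and hence on $\Theta$. Both blocks have rank at most $d$ throughout $\Theta$. So Condition 1 holds on a relatively open subset of $\Theta$ that contains almost all of $\Theta$ and almost all of $\Theta_0$.

On that subset $\nu=0$, by Theorem 1(a). The Moore–Penrose inverse is continuous on matrices of constant rank, so $\kappa$ is locally bounded there. Now apply (2.3), noting that $\sigma=0$ on $\Theta_0$.

*Part (b), first claim.* Let $\Phi$ consist of the $d^*$ coordinate rows of the patterns that contain a test, together with a row of ones. These $d^*+1\le d$ rows are linearly independent, because some pattern contains no test. By Lemma 4, almost every $\theta_0$ lies in the relative interior of $\Theta_0$ and makes both $\Phi L^t_{0r}$ and $N^t_{1r}\Phi^\top$ have rank $d^*+1$.

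These ranks persist in a neighborhood of $\theta_0$ in $\Theta$. There we can choose $a,b\in\mathbb R^d$, continuously in $\theta$, such that
$$w=L_0a,\qquad v^\top=b^\top N_1$$
are supported on the label $\circ$ and each sum to one. Minimum-norm solutions will do. Put
$$L_1^\varepsilon=L_1+\varepsilon wb^\top,\qquad N_0^\varepsilon=N_0-\varepsilon av^\top .$$
Then
$$L_1^\varepsilon N_1=L_1N_1+\varepsilon wv^\top,\qquad L_0N_0^\varepsilon=L_0N_0-\varepsilon wv^\top. \tag{S5}$$

Only rows of $L_1$ and columns of $N_0$ with label $\circ$ have changed, and their entries are positive at $\theta_0$. So there is $\varepsilon_0>0$ such that both modified matrices are nonnegative for $|\varepsilon|\le\varepsilon_0$, throughout a smaller neighborhood.

The two tables in (S5), together with $P_*=0$, form an admissible decomposition of $M_r$. Leave the other types unchanged. By Lemma 1, $\pi_t+\varepsilon$ lies in the identified set. Hence $\Delta\ge2\varepsilon_0$ on the neighborhood.

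*Part (b), second claim.* We realize (S5) at $\theta_0$ by a chain in $\Theta_0$. Let $Q_j^y(s,s')$ be the $d\times d$ block of transition probabilities from $(y,\cdot,s)$ at time $j$ to $(y,\cdot,s')$. The rows of $L^t_{1r}$ whose patterns end in $s$ form the matrix
$$L^{t-1}_{1s}\,Q^1_{t-1}(s,r).$$
The columns of $N^t_{0r}$ whose patterns begin with $s$ form the matrix
$$Q^0_t(r,s)\,N^{t+1}_{0s}.$$

We have $(K+1)^{\ell-1}\le d^*<d$. Lemma 4 with $\Phi=I$ shows that, for almost every $\theta_0$, each $L^{t-1}_{1s}$ has full row rank and each $N^{t+1}_{0s}$ has full column rank. We can therefore produce $L_1^\varepsilon$ and $N_0^\varepsilon$ by adding $\varepsilon$ times fixed matrices to the blocks $Q^1_{t-1}(s,r)$ and $Q^0_t(r,s)$. These blocks stay positive for small $|\varepsilon|$.

Multiply the initial distribution by the modified transition factors along each path, without renormalizing. This gives a nonnegative measure on paths with constant status. Paths with $R_t\ne r$ keep their weights, and by (S5) the table $M_r$ is unchanged. The measure therefore has the original observed distribution, and in particular has total mass one. It is Markov by its product form, and its prevalence is $\pi_t+\varepsilon$. ∎

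*Proof of Proposition 1.* Write $Q_j(\xi,\xi')$ for the full transition probabilities. For all $r\in\mathcal K$, all classes $k$ and all states $\xi,\xi'$, make the replacements
$$Q_{t-1}\{\xi,(1,k,r)\}\ \leftarrow\ Q_{t-1}\{\xi,(1,k,r)\}+\frac\varepsilon d\sum_{k'}Q_{t-1}\{\xi,(0,k',r)\},$$
$$Q_t\{(0,k,r),\xi'\}\ \leftarrow\ Q_t\{(0,k,r),\xi'\}-\frac\varepsilon d\sum_{k'}Q_t\{(1,k',r),\xi'\}.$$
The subtracted term is zero if $\xi'$ is uninfected, and is at most $\varepsilon\le\beta$ otherwise. So all factors remain nonnegative, and the status remains monotone.

Fix $\xi$, $r$ and $\xi'$, and sum the product $Q_{t-1}Q_t$ over $(Y_t,U_t)$. The first replacement adds
$$\frac\varepsilon d\sum_{k,k'}Q_{t-1}\{\xi,(0,k',r)\}\,Q_t\{(1,k,r),\xi'\},$$
and the second subtracts the same amount. The new path measure thus has the original observed distribution. By its product form it is a $d$-class chain. The added paths are those with $Y_t=1$, and their total mass is $\varepsilon\,\mathrm{pr}(Y_t=0,R_t\in\mathcal K)$. ∎

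### S3. Proof of Theorem 3

*Necessity in (a).* Take any compatible chain. Reset $Y_1=0$ when $R_1\in\mathcal K$, and $Y_T=1$ when $R_T\in\mathcal K$. This replaces each end state by a function of itself, so it preserves the Markov property. It also preserves monotonicity, the observed distribution and the interior prevalences. Call the result $P^\circ$, and put $x^\circ_j(z)=P^\circ(Y_j=1,Z_j=z)$. Then $x^\circ$ obeys (4.1).

Whenever the conditioning events below have positive probability,
$$D_j(z,z')=P^\circ(Z_{j+1}=z'\mid Y_j=1,Z_j=z),$$
$$A_j(z,z')=P^\circ(Z_j=z\mid Y_{j+1}=0,Z_{j+1}=z').$$
For tested states this is immediate. For interior missing types it follows from the Markov property, because Condition 1 gives positive probability to an earlier positive test and to a later negative test. For missing types at the two ends, the conditioning events are null. Consequently,
$$J_j(z,z';x^\circ)=P^\circ(Y_j=0,\,Y_{j+1}=1,\,Z_j=z,\,Z_{j+1}=z')\ge0 .$$

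*Sufficiency in (a).* Let $\tau\in\{0,\dots,T\}$ be the number of time points with $Y_j=0$. For a record $\mathbf z=(z_1,\dots,z_T)$, evaluate $A_j$, $D_j$ and $J_j$ at $(z_j,z_{j+1})$. Products below run over $1\le j<T$. For $x\in\mathcal X$, define
$$P^x(\mathbf z,\tau)=\begin{cases}x_1(z_1)\prod_jD_j,&\tau=0,\\[2pt] \big(\prod_{j<\tau}A_j\big)\,J_\tau(x)\,\big(\prod_{j>\tau}D_j\big),&0<\tau<T,\\[2pt] \big(\prod_jA_j\big)\{p_T(z_T)-x_T(z_T)\},&\tau=T.\end{cases}$$
This is a product of nonnegative factors in consecutive states $(Y_j,Z_j)$. Applying the Markov property backward from $\tau$ and forward from $\tau+1$ shows that $P^{x^\circ}=P^\circ$.

Put $c=x-x^\circ$ and
$$\gamma_k(\mathbf z)=c_k(z_k)\prod_{j<k}A_j\prod_{j\ge k}D_j .$$
By (4.1), $\gamma_1=\gamma_T=0$. Since $J_\tau(x)-J_\tau(x^\circ)=c_{\tau+1}A_\tau-c_\tau D_\tau$, we have
$$P^x(\mathbf z,\tau)-P^\circ(\mathbf z,\tau)=\gamma_{\tau+1}(\mathbf z)-\gamma_\tau(\mathbf z)\qquad(0<\tau<T).$$
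The difference is zero for $\tau=0$ and $\tau=T$. Summing over all $\tau$ shows that $P^x$ has the observed distribution. It is therefore a probability distribution, and it is Markov.

Summing over $\tau<k$ instead gives
$$P^x(\mathbf z,Y_k=1)=P^\circ(\mathbf z,Y_k=1)+\gamma_k(\mathbf z).$$
For an interior missing type $z_k$, the two products in $\gamma_k$ are probability distributions of the past and of the future. For all other $z_k$, $c_k(z_k)=0$. Hence $P^x(Y_k=1,Z_k=z)=x_k(z)$ for all $k$ and $z$. By (4.1), the statuses agree with the test results. So $P^x$ is a compatible chain that attains $x$.

*Part (b).* Every compatible chain satisfies Assumption 2 with $d=1$ and $G\equiv1$. Thus $E_r=0$, and every $x\in\mathcal X$ obeys the bounds of Corollary 1. It remains to show that the vectors of bounds belong to $\mathcal X$.

Write $F_j=(Z_{j+1},\dots,Z_T)$, and put
$$b_j(z,f)=P^\circ(Y_j=0,Z_j=z,F_j=f),\qquad v_j(z,f)=P^\circ(F_j=f\mid Y_j=1,Z_j=z).$$
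By (S4), the vector of upper bounds is $x^\circ+c$. Here $c_j(z)=\min_fb_j(z,f)/v_j(z,f)$ for interior missing types, and $c_j(z)=0$ otherwise. We must show that
$$c_j(z)D_j(z,z')\le J_j(z,z';x^\circ)+A_j(z,z')c_{j+1}(z'). \tag{S6}$$

The right side is nonnegative, so assume that the left side is positive. Then $z$ is an interior missing type, $x^\circ_j(z)>0$ by Condition 1, and hence $x^\circ_{j+1}(z')>0$. For $f=(z',f')$, the Markov property gives
$$v_j(z,f)=D_j(z,z')\,v_{j+1}(z',f'),$$
$$b_j(z,f)=J_j(z,z';x^\circ)\,v_{j+1}(z',f')+A_j(z,z')\,b_{j+1}(z',f').$$

Choose $f'$ with $v_{j+1}(z',f')>0$ and $b_{j+1}(z',f')=c_{j+1}(z')v_{j+1}(z',f')$. If $z'$ is an interior missing type, take the minimizer. Otherwise $b_{j+1}(z',\cdot)=0$ and $c_{j+1}(z')=0$, so any $f'$ of positive probability works, with $f'$ empty when $j+1=T$. The inequality $c_j(z)\le b_j(z,f)/v_j(z,f)$ is then (S6).

The lower bounds follow by reversing time and exchanging the two statuses and the two test results. This operation preserves the assumptions and (4.1), and exchanges $A$ with $D$ and $x$ with $p-x$. ∎

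### S4. Proof of Theorem 4

Let $p$ be the probability vector that lists $\mathrm{pr}(Z_t=+)$, $\mathrm{pr}(Z_t=-)$ and all entries of the $M_r$. The mean of $\|\hat p-p\|^2$ is at most $1/n$, and changing one unit changes $\|\hat p-p\|$ by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathrm{pr}(\|\hat p-p\|>n^{-1/2}+s)\le\exp(-ns^2).$$
So $\|\hat p-p\|\le e$ with probability at least $1-\alpha$. We work on this event.

Fix a type for which both empirical singular values exceed $e$. Weyl's inequality gives $s_d(M^{++})\ge s_d(\hat M^{++})-e>0$, and likewise for $M^{--}$. Both blocks then have rank exactly $d$, and Lemma 2 gives $P_1=P_1^{\cdot+}(M^{++})^\dagger M^{+\cdot}$. The entries of $P_1^{\cdot+}$ are nonnegative and sum to at most one. Hence
$$\|P_1\hat q_1\|_1\le\frac{\|M^{+\cdot}\hat q_1\|}{s_d(M^{++})}\le b_1 .$$
Similarly, $\|P_0^\top\hat q_0\|_1\le b_0$.

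Inequality (S1) holds for all weights with the required supports, including the data-dependent $\hat g_y$. With the Cauchy–Schwarz inequality it gives $\langle P_{ry}\rangle\ge m_{ry}$. For the remaining types this inequality is trivial. Coverage now follows from (S2).

Under Condition 1, both empirical singular values exceed $e$ for every type with probability tending to one. Near a matrix of rank $d$, the truncated inverse of $X$ equals $\varphi(X^\top X)X^\top$, where $\varphi(\lambda)=1/\lambda$ near the positive eigenvalues and $\varphi=0$ near zero. It is therefore a smooth function of $X$, and $\hat g_y=g_y+O_p(n^{-1/2})$.

By Lemma 2, $M^{+\cdot}q_1=0$ and $q_0^\top M^{\cdot-}=0$, so $b_y=O_p(n^{-1/2})$. Finally, $\Lambda_y$ is locally Lipschitz in the weights. The length of $\mathrm{CI}$ is thus at most (S3) plus $O_p(n^{-1/2})$. ∎
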